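# 0-1 Semidefinite Programming for Spectral Clustering: Faster Approximation and the Price of the Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng showed that the 0-1 semidefinite programming (0-1 SDP) model for spectral clustering can be approximated within a factor 2 by solving a subproblem in dimension $k-1$. His algorithm is deterministic and its guarantee survives side constraints, but the subproblem takes $n^{O(k^3)}$ time. We give a deterministic algorithm that accepts arbitrary constraints on the clusters, accessed through a routine that assigns points to given centers. Up to polynomial factors, it calls this routine $2^{O(k)}$ times for any fixed ratio above 2, $2^{O(k\log\log k)}$ times for ratio 2, and $(k/\varepsilon)^{O(k/\varepsilon)}$ times for ratio $1+\varepsilon$. We then prove matching lower bounds for every fixed ratio, even for adaptive randomized algorithms. Thus the logarithm of the number of calls has order $k$, $k\log\log k$ or $k\log k$, according as the ratio is above, equal to or below 2.

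**Key words.** K-means clustering, Spectral clustering, Balanced clustering, Semidefinite programming, Approximation, Oracle complexity.

## 1 Introduction

Many clustering methods split $n$ weighted points into $k$ groups so as to minimize the sum of squared distances to the group means. Classical K-means, kernel K-means and the normalized cut all have this form, and Peng [18] expressed them by a single 0-1 SDP. Building on Drineas et al. [11], he proved that an exact solution for the best rank $k-1$ approximation of the centered coefficient matrix is a 2-approximation for the original problem [18, Theorem 3.4].

This theorem uses no randomness. Its proof also ignores which partitions are allowed, so it covers balanced clustering and any other constraint. Its weakness is the subproblem, for which the stated running time is $O(n^{k^2(k-1)/2})$ even without constraints. In the present paper we ask how much work a guarantee of this generality requires.

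Much has been learned since. Cohen et al. [6] showed that $\lceil k/\varepsilon\rceil$ principal components give the ratio $1+\varepsilon$. Without constraints, the best ratios we know of in polynomial time are $3+\ln2+\varepsilon$ [2] and $11/3+\varepsilon$ [4]. Randomized approximation schemes take $2^{\tilde O(k/\varepsilon)}$ time up to polynomial factors [12], where the tilde hides logarithms of $k/\varepsilon$; see [7] for conditional lower bounds. The best deterministic scheme we know of has the factor $2^{k^2/\varepsilon^{O(1)}}$ [8]. For unconstrained problems, savings of a logarithm in the exponent appear in the $(2+\varepsilon)$-approximation for stable instances in [2] and in the $k$-median recovery algorithm of [17].

The closest work concerns constrained K-means. Ding and Xu [10] reduced it to listing candidate center sets and solving one assignment problem for each. Bhattacharya, Jaiswal and Kumar [3] obtained randomized lists of size $2^{\tilde O(k/\varepsilon)}$ and proved a lower bound $2^{\tilde\Omega(k/\sqrt\varepsilon)}$ on the list size. The constant-factor algorithms of [13] also use $k^{O(k)}$ assignment problems.

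We determine, for every fixed ratio, how many assignment problems must be solved. The upper bounds are deterministic, the lower bounds allow randomness and adaptivity, and factors polynomial in $n$ are omitted.

| Ratio | Number of assignment problems |
|---|---|
| above 2 | $2^{\Theta(k)}$ |
| exactly 2 | $2^{\Theta(k\log\log k)}$ |
| between 1 and 2 | $2^{\Theta(k\log k)}$ |

In particular, Peng's factor is attained in polynomial time for $k=O(\log n/\log\log\log n)$, in his balanced model as well. For ratio $1+\varepsilon$, the deterministic exponent falls from $k^2$ to $k\log k$. We do not improve the ratio known in time polynomial in $k$. Also, our lower bounds concern methods that work for all constraints, and do not exclude faster methods for a particular one.

Several ingredients are borrowed. Approximating a mean by a few sampled points is due to Inaba, Katoh and Imai [15]. Sampling by squared distance from a rough solution, and searching among averages of the samples, appear in [1, 3, 12]. The small sample space is that of Chor and Goldreich [5]. The hard instances use random coding and a rate-distortion estimate [9].

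Section 2 describes the model. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists some open questions.

## 2 0-1 SDP for constrained spectral clustering

We first translate the 0-1 SDP into geometric terms, and then explain how constraints are presented to an algorithm.

### 2.1 The 0-1 SDP Model

Let $W\succeq0$, let $s$ be a positive vector and let $2\le k\le n$. The unified model of [18] is

$$\min\ \mathrm{Tr}(W(I-Z))\quad\text{subject to}\quad Zs=s,\ \ \mathrm{Tr}(Z)=k,\ \ Z\ge0,\ \ Z^2=Z=Z^T. \tag{1}$$

Choose points $x_j$ with $\langle x_i,x_j\rangle=W_{ij}/(s_is_j)$ and give them weights $w_j=s_j^2$. For statements about running time, these inner products and weights are rational numbers. Our algorithm needs no coordinates.

For a partition $P=(C_1,\dots,C_k)$ and centers $c=(c_1,\dots,c_k)$, put

$$F(P,c)=\sum_{i=1}^k\sum_{j\in C_i}w_j\|x_j-c_i\|^2,\qquad F(P)=\min_cF(P,c).$$

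If $C_i$ has weight $N_i$ and weighted mean $\mu_i$, then

$$F(P,c)=F(P)+\sum_iN_i\|c_i-\mu_i\|^2. \tag{2}$$

The following is essentially Theorem 2.2 of [18].

**Proposition 2.1.** *Problem (1) is equivalent to minimizing $F(P)$ over partitions into $k$ nonempty clusters.*

*Proof.* Split a feasible $Z$ into irreducible diagonal blocks. A block on an index set $C$ is a nonnegative projection that fixes the positive vector $s_C$. By the Perron–Frobenius theorem its eigenvalue 1 is simple, so the block equals $s_Cs_C^T/\|s_C\|^2$. The trace constraint gives $k$ blocks. Conversely, every matrix of this form is feasible. Its objective value is $\sum_jw_j\|x_j\|^2-\sum_iN_i\|\mu_i\|^2=F(P)$. □

### 2.2 Constraints and the Assignment Oracle

Let $\Pi$ be any nonempty family of partitions into $k$ possibly empty clusters, closed under relabeling. We consider

$$\min\ \{F(P):P\in\Pi\}. \tag{3}$$

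An *assignment oracle* receives $c$ and returns a member of $\Pi$ that minimizes $F(\cdot,c)$. An *oracle algorithm* knows the data, learns about $\Pi$ only through this oracle, and must output a member of $\Pi$.

For (1) the oracle is a transportation problem, solvable in polynomial time. The same holds for the balanced model of [18], in which every cluster has at least $\tilde n$ points, and for upper bounds on the number of points.

We use one algorithmic result from the literature. It follows from the analysis of single-swap local search [14, 16], in which weights act as multiplicities.

**Proposition 2.2.** *There is an absolute constant $\kappa\ge1$ and a deterministic polynomial-time algorithm that finds a set $T$ of $k$ data points with*

$$\sum_jw_j\,\mathrm{dist}(x_j,T)^2\le\kappa F(P)$$

*for every partition $P$ into at most $k$ clusters.*

## 3 An Approximation Algorithm for Solving 0-1 SDP

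This section has two parts. The first describes the algorithm and estimates its ratio. The second chooses its parameters.

### 3.1 An Algorithm Based on Averages of Few Points

The parameters are integers $m\ge1$ and $0\le h\le k$, and a rational $\delta\in(0,1]$. Put

$$\eta=\frac{\delta}{18+2\kappa},\qquad M=\left\lceil\frac{2\kappa k}{\eta^5}\right\rceil .$$

Two features keep the search small. The candidate set has size linear in $k$, and the order of the centers is left to the oracle, which saves a factor of about $k!$.

**Algorithm 1: Approximation Method based on Averages**

**Step 1:** Compute $T$ by Proposition 2.2. Let $t_j\in T$ be nearest to $x_j$, and put $d_j=\|x_j-t_j\|$ and $A=\sum_jw_jd_j^2$.

**Step 2:** Take the least prime $p\ge\max\{2n,M\}$. Give each index $j$ its own $\lceil pw_jd_j^2/(2A)\rceil$ residues modulo $p$, or none if $A=0$. This uses at most $p/2+n\le p$ residues.

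**Step 3:** For each pair $(a,b)$ of residues, form a sequence $Y$ of $k+M$ points. It consists of $T$ and, for $l=1,\dots,M$, the data point that owns $a+lb$. If this residue has no owner, use a fixed point of $T$.

**Step 4:** For each $Y$, call the oracle on every unordered choice of $k$ centers, of which $h$ are averages of $m+1$ entries of $Y$ and $k-h$ are averages of $m$ entries. Repetitions are allowed.

**Step 5:** Output the returned partition with the least value of $F$.

**Theorem 3.1.** *Let $P^*$ be a global solution of (3). Algorithm 1 returns $\hat P\in\Pi$ with*

$$F(\hat P)\le\left(1+\frac1m-\frac{h}{km(m+1)}+\delta\right)F(P^*).$$

*It makes at most $n^2\,k^{(m-1)k+h}\,(2/\delta)^{O(mk)}$ oracle calls.*

*Proof.* Write $F=F(P^*)$, and let $F_i$ be the cost of its $i$th cluster $C_i$. Put $m_i=m+1$ for the $h$ most costly clusters and $m_i=m$ for the others. Then

$$\sum_i\frac{F_i}{m_i}\le\left(\frac1m-\frac{h}{km(m+1)}\right)F. \tag{4}$$

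Let $e_i$ be the least value of $N_i\|c-\mu_i\|^2$ over averages $c$ of $m_i$ entries of $Y$, with $e_i=0$ for an empty cluster. We show that for a uniformly random pair $(a,b)$,

$$\mathbb E\sum_ie_i\le\sum_i\frac{F_i}{m_i}+\delta F. \tag{5}$$

The residues $a+lb$ are uniform and pairwise independent. When $A>0$, each selects $j$ with a probability $\pi_j\ge w_jd_j^2/(2A)$.

Fix a nonempty cluster and put $B_i=F_i+F/k$. Call $j\in C_i$ *near* if $N_id_j^2\le\eta^2B_i$, and *far* otherwise. If $A=0$, all points are near. Define a random measure $\nu$ on $Y$ as follows. Every near $j$ places mass $w_j$ at $t_j$. Every selection of a far $j$ places mass $w_j/(M\pi_j)$ at $x_j$. Since $A\le\kappa F\le\kappa kB_i$, each mass of the second kind satisfies

$$\frac{w_j}{M\pi_j}\le\frac{2A}{Md_j^2}\le\frac{2\kappa kN_i}{M\eta^2}\le\eta^3N_i .$$

For a scalar or vector function $f$, pairwise independence therefore gives

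$$\mathbb E\int f\,d\nu=\sum_{\rm near}w_jf(t_j)+\sum_{\rm far}w_jf(x_j),\qquad
\mathrm{Var}\int f\,d\nu\le\eta^3N_i\sum_{\rm far}w_j\|f(x_j)\|^2. \tag{6}$$

Here the variance of a vector is its mean squared distance from its expectation. We apply (6) to

$$\alpha=\int d\nu,\qquad\beta=\int(y-\mu_i)\,d\nu(y),\qquad\omega=\int\|y-\mu_i\|^2\,d\nu(y).$$

First, $\mathbb E\alpha=N_i$ and $\mathrm{Var}\,\alpha\le\eta^3N_i^2$. By Chebyshev's inequality, $\alpha\ge(1-\eta)N_i$ except with probability at most $\eta$.

Next, $\sum_{\rm near}w_jd_j^2\le\eta^2B_i$ and $\mathbb E\beta=\sum_{\rm near}w_j(t_j-x_j)$. The Cauchy–Schwarz and triangle inequalities give

$$\mathbb E\|\beta\|^2\le\eta^2N_iB_i+\eta^3N_iF_i\le2\eta^2N_iB_i,$$

$$\mathbb E\omega\le\left(\sqrt{F_i}+\eta\sqrt{B_i}\right)^2\le F_i+3\eta B_i.$$

Suppose $\alpha\ge(1-\eta)N_i$. The average of $m_i$ independent draws from $\nu/\alpha$ has mean squared distance at most $\|\beta\|^2/\alpha^2+\omega/(m_i\alpha)$ from $\mu_i$. Since $\eta\le1/20$, we have $(1-\eta)^{-2}\le1+3\eta$, and hence

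$$e_i\le(1+3\eta)\left(\frac{\|\beta\|^2}{N_i}+\frac{\omega}{m_i}\right).$$

In the remaining case, we repeat $m_i$ times the point of $T$ nearest to $\mu_i$. With $A_i=\sum_{j\in C_i}w_jd_j^2$, this gives

$$e_i\le\sum_{j\in C_i}w_j\|t_j-\mu_i\|^2\le2F_i+2A_i.$$

Combining the two cases,

$$\mathbb Ee_i\le\frac{F_i}{m_i}+8\eta B_i+2\eta(F_i+A_i).$$

Now $\sum_iB_i\le2F$ and $\sum_iA_i\le\kappa F$, so (5) follows.

Some pair $(a,b)$ does at least as well as the expectation. For that pair, Step 4 tries the centers attaining the $e_i$, in some order. Since $\Pi$ is closed under relabeling, (2) shows that the returned partition costs at most $F+\sum_ie_i$. Together with (4) and (5), this proves the ratio.

It remains to count the calls. Put $Y_0=k+M=O(k/\delta^5)$. There are at most $(2v)^u/u!$ multisets of size $u$ from $v\ge u$ objects. So each pair $(a,b)$ causes at most

$$\frac{(2Y_0^{m})^{k-h}(2Y_0^{m+1})^{h}}{(k-h)!\,h!}\le\frac{(4e)^k\,Y_0^{mk+h}}{k^k}=k^{(m-1)k+h}(2/\delta)^{O(mk)}$$

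calls. The number of pairs is $p^2=O(n^2M^2)$, and $M^2$ is absorbed in the last factor. □

### 3.2 Choice of Parameters and Complexity

**Corollary 3.2.** *For every family $\Pi$, problem (3) has deterministic oracle algorithms with the following guarantees.*

1. *Ratio $2+\varepsilon$ with $n^2(2/\varepsilon)^{O(k)}$ calls, for $0<\varepsilon\le1$.*
2. *Ratio $2-1/(4\lceil\log_2k\rceil)$ with $n^2\,2^{O(k\log\log(4k))}$ calls.*
3. *Ratio $1+\varepsilon$ with $n^2(k/\varepsilon)^{O(k/\varepsilon)}$ calls, for $0<\varepsilon<1$. For fixed $\varepsilon$ and large $k$, $n^2k^{k/\varepsilon}$ calls suffice.*

*For (1) and for the balanced model, the same bounds hold for the running time, up to a polynomial in the input size.*

*Proof.* Let $\ell=\lceil\log_2k\rceil$. For the first claim take $(m,h,\delta)=(1,0,\varepsilon)$. For the second take $(1,\lceil k/\ell\rceil,1/(4\ell))$, and note that $k^h\le k2^k$. For the third take $(\lceil2/\varepsilon\rceil,0,\varepsilon/2)$.

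For the refinement, let $m=\lfloor1/\varepsilon\rfloor$ and $\theta=(m+1)(1-m\varepsilon)\in[0,1)$. Take $h=\lceil(\theta+1/\ell)k\rceil$, which is at most $k$ for large $k$, and $\delta=1/(m(m+1)\ell)$. The ratio is then at most $1+\varepsilon$. The number of calls is at most $n^2k^{(m-1+\theta+o(1))k}$, and $m-1+\theta<1/\varepsilon$.

Finally, all the distances needed can be computed from the inner products. □

For example, ratio $3/2$ needs at most $n^2k^{(1+o(1))k}$ calls, and ratio $1.9$ needs at most $n^2k^{(0.2+o(1))k}$.

## 4 Lower Bounds for Solving Constrained 0-1 SDP

We now show that all three growth rates in Corollary 3.2 are necessary.

**Theorem 4.1.** *Fix $\rho>1$ and define*

$$Q=\begin{cases}e^{k/500},&\rho>2,\\ (\ln k)^{k/40},&\rho=2,\\ k^{(1-\varepsilon)^2k/(20\varepsilon)},&\rho=1+\varepsilon<2.\end{cases}$$

*Along an infinite sequence of values of $k$, every randomized oracle algorithm that makes at most $Q$ calls achieves ratio $\rho$ with probability $o(1)$ on some instance of (3) with $n=O(k^3)$ points of unit weight.*

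The proof occupies three subsections. The first removes adaptivity, the second treats $\rho>2$, and the third treats $\rho\le2$.

### 4.1 Hiding a Partition from the Oracle

Our data consist of $n_0$ *locations* in the cube $[-1,1]^d$, each repeated $R$ times. For a threshold $\Phi$, let

$$\Pi_0=\{P:F(P)>\Phi\},\qquad\Delta=4dkn_0,$$

and assume that $\Pi_0$ is nonempty.

**Lemma 4.2.** *For every $k$-tuple $c$ there is a $k$-tuple $y(c)$ of points in the cube such that, for every partition $P$,*

$$F(P,c)<\min_{P_0\in\Pi_0}F(P_0,c)\quad\Longrightarrow\quad F(P,y(c))\le\Phi+\Delta .$$

*Proof.* Let $\mathcal P$ be the set of partitions satisfying the first inequality. We may assume that it is nonempty. The function $F(P,y)$ is convex in $y$. By the minimax theorem, it suffices to find, for every distribution on $\mathcal P$, a tuple $y$ in the cube with $\mathbb EF(P,y)\le\Phi+\Delta$.

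Let $z_{ji}$ be the expected number of copies of location $j$ in cluster $i$. Form a partition $\bar P$ by putting $\lfloor z_{ji}\rfloor$ copies in cluster $i$ and sending the remaining copies to their nearest center in $c$. Then $F(\bar P,c)\le\mathbb EF(P,c)$. Hence $\bar P\notin\Pi_0$, that is, $F(\bar P)\le\Phi$.

Let $y$ consist of the means of $\bar P$, with the origin for empty clusters. The integer parts of the $z_{ji}$ contribute at most $F(\bar P)$ to $\mathbb EF(P,y)$. Each of the $kn_0$ fractional parts contributes at most $4d$. □

Fix the coins of the algorithm and run it on $\Pi_0$, with ties broken in a fixed order. Let $\Lambda$ consist of the tuples $y(c)$ for its queries $c$. Thus $|\Lambda|\le Q$. Call a partition $P$ *hidden* if

$$\rho F(P)\le\Phi\quad\text{and}\quad F(P',y)>\Phi+\Delta\ \text{ for all } y\in\Lambda\text{ and all relabelings }P'\text{ of }P. \tag{7}$$

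Add all relabelings of a hidden $P$ to $\Pi_0$, and break ties in favor of $\Pi_0$. By Lemma 4.2, no answer of the oracle changes. The algorithm therefore still outputs a member of $\Pi_0$, whose cost exceeds $\rho F(P)$.

We shall choose the data and $P$ at random, independently of the coins, so that $P$ is hidden with probability $1-o(1)$. Averaging then proves Theorem 4.1.

### 4.2 Ratios Above Two

Let $k=49K$ and $n_0=d=10K$. The locations are the unit coordinate vectors. Take $R=10^6K^2$ and $\Phi=KR/10$, so that $\Phi+\Delta<KR/8$. The partition with a single cluster costs $R(10K-1)$ and lies in $\Pi_0$.

Choose a random set $H$ of $K$ locations. Split each of them into 40 equal clusters, and make every other location one cluster. This partition $P$ has cost zero.

Fix $y\in\Lambda$. Each center is at distance less than $1/\sqrt2$ from at most one location. Hence the set $G$ of locations having at least 20 such centers has size at most $49K/20<n_0/4$. Hoeffding's inequality for sampling without replacement gives

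$$\Pr(|H\cap G|\ge K/2)\le e^{-K/8}.$$

Under any relabeling, each location in $H\setminus G$ contributes more than $R/4$ to $F(P',y)$. Thus (7) holds with probability at least $1-Qe^{-K/8}=1-o(1)$.

### 4.3 Ratios At Most Two

A $\pm1$ random variable with mean $z$ has entropy $\ln2-\psi(z^2)$, where

$$\psi(t)=\sum_{l\ge1}\frac{t^l}{2l(2l-1)}.$$

On $[0,1]$ this function is convex, has slope at least $1/2$, and is at most $t\ln2$. We need the following standard estimate.

**Lemma 4.3.** *Let $u\in\Re^N$ and $0\le v\le1$. For uniform $g\in\{\pm1\}^N$,*

$$\Pr(\|g-u\|^2\le vN)\le e^{-N\psi(1-v)}.$$

*Proof.* Let $E$ be the set of such vectors, assumed nonempty, and let $z_l$ be the coordinate means of its uniform distribution. Then $\sum_l(1-z_l^2)\le vN$. Subadditivity of entropy and Jensen's inequality give

$$\ln|E|\le\sum_l\left(\ln2-\psi(z_l^2)\right)\le N\left(\ln2-\psi(1-v)\right).\qquad\square$$

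**The instance.** Let $d\to\infty$, and let $r<d/2$ be an integer specified below. Put

$$\gamma=1-\frac{2r}d,\qquad a=1-\gamma^2,\qquad q=2^{-d}\binom dr,\qquad K=\left\lceil\frac{d^4}q\right\rceil,$$

$$k=2K+1,\qquad L=\lceil d^{1/4}\rceil,\qquad n_0=LK,\qquad R=kd\,\lfloor(1+1/d)Kq\rfloor .$$

The usual bounds $e^{-d\psi(\gamma^2)}/(d+1)\le q\le e^{-d\psi(\gamma^2)}$ give, for large $d$,

$$d\psi(\gamma^2)\le\ln k\le d\psi(\gamma^2)+6\ln d. \tag{8}$$

Our choices of $r$ keep $\gamma$ away from zero. Hence $d=O(\log k)$ and $n=n_0R=O(k^3)$.

The locations are $n_0$ independent uniform points of $\{\pm1\}^d$, distinguished by their indices. Put $U=KR$ and

$$\Phi=\rho\big((L-1)ad+2L\big)U.$$

Note that $\Delta\le4LU$. With probability $1-o(1)$, the partition with a single cluster costs $(1-o(1))LUd$. Our choices keep $\rho a$ below a constant smaller than 1, so $\Pi_0$ is then nonempty.

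Next choose independent uniform vectors $g_1,\dots,g_K\in\{\pm1\}^d$ and a uniform set $H$ of $K$ locations. These are independent of the data, and hence of $\Lambda$. The partition $P$ has three kinds of clusters.

- Each location in $H$ forms one cluster, with all its copies.
- The *code cluster* $C_i$, for $i\le K$, takes $kd$ copies of every location outside $H$ at Hamming distance $r$ from $g_i$.
- The remaining copies form the last cluster.

With probability $1-o(1)$, the following three statements hold.

(a) Every location is at distance $r$ from at most $(1+1/d)Kq$ of the $g_i$, so there are enough copies.

(b) Every code cluster uses at least $(1-1/d)(L-1)Kq$ locations.

(c) The mean $\mu_i$ of every code cluster satisfies $\|\mu_i-\gamma g_i\|_\infty\le1/d$.

Indeed, $Kq\ge d^4$, so by Chernoff's bound each event in (a) and (b) fails with probability $e^{-\Omega(d^2)}$. Given $g_i$ and the indices used by $C_i$, those locations are independent and uniform on a Hamming sphere with mean $\gamma g_i$. Hoeffding's bound then gives the same failure probability for each coordinate in (c). There are only $e^{O(d)}$ events.

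**The cost of $P$.** A point at Hamming distance $r$ from $g_i$ has squared distance exactly $ad$ from $\gamma g_i$. By (b), each code cluster has at least $(1-2/d)(L-1)R$ points. The last cluster therefore has at most $2LU/d$ points, and costs at most $2LU$. This proves $\rho F(P)\le\Phi$.

Now take a tuple in $\Lambda$ and match its centers to the clusters in any way. Let $y_i$ be the center of $C_i$, and put

$$v=\frac1{Kd}\sum_{i\le K}\|g_i-y_i/\gamma\|^2.$$

Let $S$ be the average squared distance from a location in $H$ to its center. By (c), the average cost of a point of $C_i$ is

$$ad+\|\gamma g_i-y_i\|^2+2\langle\mu_i-\gamma g_i,\gamma g_i-y_i\rangle\ge ad+\|\gamma g_i-y_i\|^2-4 .$$

The right side is at most $5d$. Using the lower bound on the cluster sizes, we obtain

$$F(P',y)\ge\big((L-1)d(a+\gamma^2v)+S-14L\big)U.$$

Since $\rho\le2$, condition (7) holds provided that, for every tuple and every matching,

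$$(L-1)d\big(\gamma^2v-(\rho-1)a\big)+S>22L. \tag{9}$$

There are at most $Qk^K$ choices of $(y_1,\dots,y_K)$. For $0<\xi<a$, Lemma 4.3, (8) and the slope bound on $\psi$ give

$$\Pr(\text{some choice has }v\le a-\xi)\le Q\exp\left(-K\left(\tfrac12\xi d-6\ln d\right)\right). \tag{10}$$

**The case $\rho=1+\varepsilon<2$.** Choose $r$ so that $\gamma^2\to t$, where

$$t=\frac{2\varepsilon}{1+\varepsilon},\qquad\text{and put}\qquad\xi=\frac{2(1-\varepsilon)^2}{5(1+\varepsilon)}.$$

Then $\rho a\to1-\varepsilon$, as required. By (8),

$$\ln Q=\frac{\xi}{4t}\,k\ln k\le(\ln2+o(1))\,\frac{K\xi d}2,$$

so the probability in (10) tends to zero. Moreover,

$$\gamma^2(a-\xi)-\varepsilon a\ \longrightarrow\ \frac{\varepsilon(1-\varepsilon)^2}{5(1+\varepsilon)^2}>0.$$

Hence (9) holds for large $d$.

**The case $\rho=2$.** Here the code clusters can be served at slightly less than twice their cost. We show that the loss on $H$ outweighs this saving.

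Take $r=\lceil d^{2/3}\rceil$, so that $a=O(d^{-1/3})$, and take $\xi=14(\ln d)/d$. By (8), $\ln k\le d$ for large $d$, and therefore $Q\le L^{K/4}$. The probability in (10) again tends to zero. Outside that event, the first term of (9) is at least

$$-Ld(a^2+\xi)=-O(d^{7/12}). \tag{11}$$

Call a location *isolated* if no other location is within Hamming distance $r/2$. For $i\le r$ and large $d$, we have $\binom d{i-1}\le\frac12\binom di$. A given location thus fails to be isolated with probability at most

$$2n_0q\,2^{-r/2}=O(Ld^42^{-r/2})=o(1).$$

By Markov's inequality, with probability $1-o(1)$ at least $3K/4$ members of $H$ are isolated.

Two isolated locations have squared Euclidean distance greater than $2r$. Each center is therefore within squared distance $r/2$ of at most one of them. For $y\in\Lambda$, let $G$ be the set of isolated locations that have such a center. Then $|G|\le3K$, and $H$ is independent of $G$, so

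$$\Pr(|H\cap G|\ge K/2)\le2^K(3/L)^{K/2}.$$

The union bound over $\Lambda$ is at most $(144/L)^{K/4}=o(1)$.

Consequently, for every tuple in $\Lambda$, at least $K/4$ members of $H$ have squared distance greater than $r/2$ from all its centers. Thus $S\ge r/8\ge d^{2/3}/8$. This dominates both (11) and $22L$, so (9) holds. The proof of Theorem 4.1 is complete. □

## 5 Conclusions

The factor 2 for the 0-1 SDP model can be obtained deterministically, under arbitrary constraints, from $n^2\,2^{O(k\log\log k)}$ assignment problems. No method of this generality has an exponent of smaller order. The factor 2 is also the critical value: the exponent has order $k$ for every larger fixed ratio and order $k\log k$ for every smaller one.

Several questions remain. The families used in Section 4 are artificial, and we do not know whether the balanced model admits a fixed ratio below 2 in time $2^{O(k)}\mathrm{poly}(n)$. For ratio $1+\varepsilon$, the coefficient of $k\ln k$ in the exponent lies between $(1-\varepsilon)^2/(20\varepsilon)$ and $1/\varepsilon$, and its exact value is open. Finally, our results do not decide whether the unconstrained model (1) has a 2-approximation in time polynomial in both $n$ and $k$.
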